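\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}

\title{Fully Connected Two-Layer Gauged Neural Network:\\
U(1) Forgetting and Z(2) Memory at Large Plaquette Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gauged neural network of Fujita and Matsui is studied on two fully
connected layers of $m\le n$ neurons. We prove that its $U(1)$ plaquette
energy has no spurious minima: every critical point other than a pure gauge
has a direction of negative curvature. The same holds for $U(d)$.
A quantitative form of the $U(1)$ result controls the Langevin dynamics.
Suppose that the neurons are infinitely fast and that the plaquette coupling
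dominates the temperature $T$ and the neuron couplings, in an explicit sense.
Then the relaxation time lies between $n/(8T)$ and $3n/T$, and at fixed
couplings the initial state of the synapses is forgotten in polynomial time.
For neurons of any speed and for higher temperatures we prove a weaker
statement, a lower bound on the decay rate of states of intermediate
plaquette energy. In contrast, with $m=n=N$ and the same dominant plaquette
coupling, the $Z(2)$ network holds of the order of $(N/\log N)^{1/3}$ random
patterns for a time exponential in $N^2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the Hopfield model of associative memory \cite{hopfield}, patterns last
forever because the synaptic connections $J_{ij}$ are constants. A network
that learns must let $J_{ij}$ move, and then noise moves them too. One has
to ask whether anything protects what has been learned.

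The gauged neural network \cite{kms} offers a candidate. There $J_{ij}=\pm1$
is a $Z(2)$ gauge field, and the energy contains a plaquette term which
couples the synapses along closed circuits. Its equilibrium phases have been
studied numerically on the cubic lattice \cite{kms} and with full connections
\cite{tnm}. On the cubic lattice, $Z(2)$ gauge theory is now known to keep a
few topological bits for exponentially long times \cite{stahl,thorngren}.

Fujita and Matsui \cite{fm} proposed a quantum version, in which the signs
are replaced by $U(1)$ phases of wave functions. They found that the
confinement region of the mean-field phase diagram grows, and concluded that
the quantum network learns and recalls less well. They left open the time
evolution of memories and the effect of long-range connections.

For continuous variables, a question about memory is first a question about
local minima of the energy. When the phases sit on the sites of a graph, this
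is the synchronization problem of the Kuramoto model, and spurious minima
have been excluded for large classes of graphs \cite{lxb,abkssT,wu}.
Phases on links lead to the higher-order Kuramoto model \cite{mtb}. The
results we know for it concern local stability and examples of multistability
\cite{deville,bacic}. In matrix analysis, Banica and Nechita \cite{bn}
conjectured, for a different function, that the spurious optima of a real
problem have no counterpart over the complex numbers.

In this paper we put the energy of Ref.~\cite{fm} on two fully connected
layers. We show that the $U(1)$ plaquette energy has no spurious minimum, for
any sizes of the layers. When the plaquette term dominates and the neurons
are fast, we determine the relaxation time up to a factor of 24. At the same
couplings the $Z(2)$ network protects a growing number of random patterns for
an exponentially long time. Thus the two networks differ qualitatively even
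deep in the ordered region, where the mean-field criterion of
Ref.~\cite{fm} would allow both to learn. Our theorems do not cover the
cubic lattice.

Sect.~\ref{sec:model} defines the model and states the results.
Sect.~\ref{sec:memory} contains the proofs. Sect.~\ref{sec:discussion}
discusses their limits and lists open problems.

\section{Fully Connected Gauge Model}
\label{sec:model}

We first give the energy, then the rules of time evolution, and then the
comparison of the two gauge groups.

\subsection{Gauge Symmetry and Energy}

Every link of the cubic lattice joins an even site to an odd site. We keep
these two classes and join all pairs. So there are neurons $S_1,\dots,S_m$
and $S'_1,\dots,S'_n$, with $2\le m\le n$, and $M=mn$ synapses
$J_{ij}=e^{i\theta_{ij}}$. All variables lie in $U(1)$, or all lie in $Z(2)$.
The indices $i,k,p$ refer to the first layer and $j,l,q$ to the second.
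The symbol $\Av$ is the uniform average over the indices shown, or over all
indices if none is shown.

The energy $E=E_2+E_{\rm n}$ consists of the three terms of Ref.~\cite{fm}:
\begin{align}
E_2&=-c_2\sum_{i<k}\sum_{j<l}\re\big(J_{ij}\bar J_{kj}J_{kl}\bar J_{il}\big),
\nonumber\\
E_{\rm n}&=-c_1\sum_{i,j}\re\big(\bar S_iJ_{ij}S'_j\big)
-c_3\sum_{i\ne k}\sum_{j\ne l}
\re\big(\bar S_iJ_{il}\bar J_{kl}J_{kj}S'_j\big).
\label{energy}
\end{align}
Here $c_2>0$, and $c_1,c_3$ are real. It is invariant under the gauge
transformations $S_i\to\omega_iS_i$, $S'_j\to\omega'_jS'_j$,
$J_{ij}\to\omega_iJ_{ij}\bar\omega'_j$.

Write $\square a=a_{ij}-a_{kj}+a_{kl}-a_{il}$, and let $F=\square\theta$ be
the flux. The mean plaquette is
\begin{equation}
\Phi=\Av\cos F=\sum_a\sigma_a^2,\qquad
E_2=\tfrac14c_2M^2(1-\Phi)+{\rm const},
\label{phi}
\end{equation}
where $\sigma_a$ are the eigenvalues of $JJ^\dagger/M$, whose sum is one.
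Thus $\Phi$ is the fourth power of the box norm of $J$, and $1/\Phi$ is an
effective rank. We have $\Phi=1$ exactly for the {\it pure gauges}
$J_{ij}=\omega_i\bar\omega'_j$, which are the Hebb matrices of a single
pattern. At temperature $T>0$ we use the parameters
\begin{equation}
K=\frac{c_2M}{T},\qquad \kappa=\frac{|c_1|+9M|c_3|}{T}.
\end{equation}

\subsection{Time Evolution}
\label{ssec:time}

Three rules are suggested in Ref.~\cite{fm}. We normalize each so that the
Boltzmann distribution, denoted by $\mu$, is stationary.

\medskip\noindent
{\bf (I) Metropolis algorithm, for $Z(2)$.}
Each synapse has a Poisson clock of rate one. When it rings, the synapse is
flipped with probability $\min(1,e^{-\Delta E/T})$. The neurons are updated
likewise, at any rate.

\medskip\noindent
{\bf (II) Langevin equation, for $U(1)$.}
Let $\varphi$ be the phases of the neurons and let $\alpha>0$. With
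independent Brownian motions $W,W'$,
\begin{equation}
d\theta=-\nabla_\theta E\,dt+\sqrt{2T}\,dW,\qquad
\alpha\,d\varphi=-\nabla_\varphi E\,dt+\sqrt{2\alpha T}\,dW'.
\end{equation}

\noindent
{\bf (III) Langevin equation with fast neurons, for $U(1)$.}
The force on the synapses is averaged over the neurons at fixed $J$
(cf.\ Ref.~\cite{cps}):
\begin{equation}
d\theta=-T\nabla V\,dt+\sqrt{2T}\,dW,\qquad
V=-\log\int[dS][dS']\,e^{-E/T}.
\label{fast}
\end{equation}
Here $\mu\propto e^{-V}d\theta$. The {\it relaxation time} is the inverse of
the spectral gap,
\[
t_{\rm rel}=\sup_f\frac{{\rm Var}_\mu f}{T\int|\nabla f|^2d\mu}.
\]
For $c_1=c_3=0$, rules (II) and (III) give the same motion of $J$.

\subsection{Quantum Effects}
\label{ssec:results}

The first result holds also for unitary $d\times d$ synapses. In that case
the plaquette in $E_2$ is
$\re\tr(J_{ij}J_{kj}^\dagger J_{kl}J_{il}^\dagger)$, and a pure gauge is
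$J_{ij}=\omega_i\omega_j'^\dagger$ with unitary $\omega_i,\omega'_j$.

\begin{theorem}\label{thm:landscape}
Let the gauge group be $U(d)$, $d\ge1$. At every critical point of $E_2$
which is not a pure gauge, the Hessian of $E_2$ has a negative eigenvalue.
The gradient flow of $E_2$ converges to a pure gauge from almost every
initial state.
\end{theorem}

In particular, every local maximum of the box norm on matrices with
unimodular complex entries has rank one. The next two theorems include noise
and neurons. We have not optimized the numerical constants.

\begin{theorem}\label{thm:gap}
Let the $U(1)$ network evolve by rule {\rm (III)}, and assume
\begin{equation}
c_2/T\ge10^7(1+\kappa^2).
\label{cond}
\end{equation}
Then
\[
\frac{n}{8T}\le t_{\rm rel}\le\frac{3n}{T}.
\]
From every initial state, the total variation distance between the law of
$J(t)$ and $\mu$ is at most $\exp\big(KM-Tt/(3n)\big)$.
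\end{theorem}

So no information about $J(0)$, however it is encoded, survives much beyond
the time $3c_2m^2n^3/T^2$. Without (\ref{cond}), and for neurons of any
speed, we have the following.

\begin{theorem}\label{thm:escape}
Let the $U(1)$ network evolve by rule {\rm (II)}, from an initial law $\nu$
with $d\nu/d\mu\in L^2(\mu)$. The probability that it stays in
\[
\mathcal R=\{K\Phi^4(1-\Phi)>10^8(1+\kappa^2)\}
\]
throughout $[0,t]$ is at most $\|d\nu/d\mu\|_{L^2(\mu)}\,e^{-7Tt}$.
\end{theorem}

This has content also in the mean-field scaling, in which $K$ is large but
stays fixed as the network grows.

Now take the $Z(2)$ network with $m=n=N$. Let $P$ be odd, and let the
patterns $(\xi^a,\eta^a)$, $a=1,\dots,P$, have independent uniform entries
$\xi^a_i,\eta^a_j=\pm1$. They are learned by the clipped Hebb rule
\cite{sompolinsky} in its two-layer form \cite{kosko},
\[
J^0_{ij}={\rm sgn}\sum_a\xi^a_i\eta^a_j .
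\]
Put $\rho=(2P)^{-1/2}$. Call a synapse {\it wrong} if $J_{ij}\ne J^0_{ij}$.
Let $\mathcal B$ be the set of $J$ in which every neuron has at most
$\rho^3(N-1)/24$ wrong synapses.

\begin{theorem}\label{thm:z2}
Assume $N\ge1000P^3\log N$ and $K\ge300P^{3/2}(\log(2P)+\kappa)$. With
probability at least $1-3N^{-2}$ over the patterns, the following hold.

{\rm (i)} For every $J\in\mathcal B$, every pattern is recalled. That is, if
$S'$ differs from $\eta^a$ at no more than $\rho N/8$ places, then
${\rm sgn}\sum_jJ_{ij}S'_j=\xi^a_i$ for all $i$. The same is true with the
layers exchanged.

{\rm (ii)} Suppose that every neuron has initially at most $\rho^3(N-1)/48$
wrong synapses. Under rule {\rm (I)}, the probability that $J$ leaves
$\mathcal B$ before time $t$ is at most
$2N^2t\exp\big(-KN/(3200P^3)\big)$.
\end{theorem}

For a direct comparison, set $c_3=0$, fix $c_1,c_2,T$ satisfying
(\ref{cond}), and let $m=n=N$ grow. Theorems \ref{thm:gap} and \ref{thm:z2}
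then apply together and give Table 1.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
network & what is stored & lifetime\\ \hline
$Z(2)$, rule (I) & $P\le(N/(1000\log N))^{1/3}$ random patterns
 & at least $e^{N^2}$\\ \hline
$U(1)$, rule (III) & anything & $O(N^5)$\\ \hline
\end{tabular}

\medskip
Table 1. Memory of the two networks at the same couplings.
\end{center}

\section{Memory Structure}
\label{sec:memory}

The gauge group is $U(1)$ except in Sects.~\ref{ssec:zero} and \ref{ssec:z2}.

\subsection{Second Variation}

We average the second variation of $\Phi$ over a family of directions. This
device was used for Yang--Mills fields on spheres by Bourguignon, Lawson and
Simons \cite{bls}, and for matrix problems in Refs.~\cite{bn,mb}. Our
directions are the plaquettes based at a link $(p,q)$,
\begin{equation}
z^{pq}_{ij}=\bar J_{ij}J_{iq}\bar J_{pq}J_{pj}.
\label{z}
\end{equation}
Put $A_{ik}=\Av_jJ_{ij}\bar J_{kj}$, $B_{jl}=\Av_iJ_{ij}\bar J_{il}$ and
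$g_{ij}=\Av_{p,q}z^{pq}_{ij}$. Then
\begin{equation}
\Av_kA_{ik}J_{kj}=\Av_lJ_{il}B_{jl}=g_{ij}J_{ij},\qquad
\Av|A|^2=\Av|B|^2=\Av g=\Phi .
\label{basic}
\end{equation}
Differentiation of (\ref{phi}) gives
\begin{equation}
\frac{\partial\Phi}{\partial\theta_{ij}}=\frac4M\im g_{ij},\qquad
\Phi''(a,a)=-\Av\cos F\,(\square a)^2 .
\label{derivatives}
\end{equation}
For a complex array $z$ let $H(z)=\Phi''(\re z,\re z)+\Phi''(\im z,\im z)$.
The quantity $\gamma=\Av(\im g)^2$ vanishes exactly at critical points.

Inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|$ are
normalized by averaging over indices. For a fixed column $j$, define the
vectors $x_i(l)=\bar J_{ij}J_{il}$, and set
\[
b_j=\Av_ix_i,\qquad Q_j=\Av_i\,x_i\otimes x_i,\qquad
C_j=Q_j-b_j\otimes b_j .
\]
No complex conjugation occurs in these tensor products. For a fixed row $i$,
define $b'_i,Q'_i,C'_i$ in the same way from the vectors
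$y_j(k)=J_{kj}\bar J_{ij}$. Finally let
\begin{equation}
v=\Av|g-\Phi|^2,\qquad D=\Av_j\|C_j\|^2+\Av_i\|C'_i\|^2+v .
\end{equation}

\begin{lemma}\label{lem:hessian}
For every $J$, $\ \Av_{p,q}H(z^{pq})\ge2D-8\gamma$.
\end{lemma}

\begin{proof}
Each of the exchanges $i\leftrightarrow k$ and $j\leftrightarrow l$ reverses
the signs of $F$ and $\square z$. Hence, for unimodular $z$,
\begin{equation}
H(z)=-4\Av\cos F\,
\re\big(1-z_{ij}\bar z_{kj}-z_{ij}\bar z_{il}+z_{ij}\bar z_{kl}\big).
\label{four}
\end{equation}
We take $z=z^{pq}$ and average the four terms over $p,q$. The first gives
$\Phi$.

In the second, $\Av_{p,q}z_{ij}\bar z_{kj}$ equals
$u:=\bar J_{ij}A_{ik}J_{kj}=\langle x_i,x_k\rangle$, while
$\Av_le^{iF}=\bar u$. So this term gives $\Av(\re u)^2=(\Phi+\tau)/2$, where
\begin{equation}
\tau=\Av u^2=\Av_j\|Q_j\|^2 .
\label{tau}
\end{equation}
Likewise the third gives $(\Phi+\tau')/2$, where $\tau'=\Av_i\|Q'_i\|^2$.

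In the fourth, $\Av_{p,q}z_{ij}\bar z_{kl}$ equals
$\zeta:=\bar J_{ij}J_{kl}A_{ik}B_{jl}$. By (\ref{basic}),
$\Av e^{-iF}\zeta=\Av g^2$. The exchange $(i,j)\leftrightarrow(k,l)$ fixes
$F$ and conjugates $\zeta$, so this term gives $\re\Av g^2$. The multiples of
$\Phi$ cancel, and
\begin{equation}
\Av_{p,q}H(z^{pq})=2\big(\tau+\tau'-2\re\Av g^2\big).
\label{average}
\end{equation}

Now $g_{ij}=\langle x_i,b_j\rangle$. Thus $s_j:=\Av_ig_{ij}=\|b_j\|^2$ and
$\langle Q_j,b_j\otimes b_j\rangle=\Av_ig_{ij}^2$. Expand $\|C_j\|^2$ and use
$\re g^2=|g|^2-2(\im g)^2$ to get
\begin{equation}
\tau-\re\Av g^2=\Av_j\|C_j\|^2+\Av|g_{ij}-s_j|^2-2\gamma .
\label{squares}
\end{equation}
The same holds for $\tau'$, with $C'_i$ and $s'_i=\Av_jg_{ij}$. The arrays
$s_j-\Phi$, $s'_i-\Phi$ and $g_{ij}-s_j-s'_i+\Phi$ are mutually orthogonal.
Therefore $\Av|g_{ij}-s_j|^2+\Av|g_{ij}-s'_i|^2\ge v$, and the lemma follows.
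\end{proof}

\subsection{Rigidity}

Next we show that $D$ vanishes only at pure gauges, with explicit bounds.

\begin{lemma}\label{lem:rigid}
If $\Phi\ge2/3$, then $D\ge(1-\Phi)/18$. If $\Phi<2/3$, then
$D\ge1/(200m)^2$. In both cases $D\ge10^{-6}\Phi^4(1-\Phi)$.
\end{lemma}

\begin{proof}
Since $\Av|g|^2=\sum_a\sigma_a^3$, we have
\begin{equation}
v=\sum_a\sigma_a(\sigma_a-\Phi)^2 .
\label{spectral}
\end{equation}
Let $\Phi\ge2/3$. The largest eigenvalue satisfies $\sigma_1\ge\Phi$, so the
others are at most $1/3$ and $v\ge(1-\sigma_1)/9$. Also
$1-\Phi\le1-\sigma_1^2\le2(1-\sigma_1)$. This settles the first case.

Let $\Phi<2/3$, and put $\Psi=\Av|A|^4$. Since $A_{ii}=1$, we have
$\Psi\ge\max(1/m,\Phi^2)$. Consider the diagonal entries
\[
R_{ik}=C'_i(k,k)=\Av_jJ_{kj}^2\bar J_{ij}^2-\bar A_{ik}^2 .
\]
By (\ref{tau}),
\begin{equation}
\tau=\Psi+\Av A_{ik}^2R_{ik}.
\label{taupsi}
\end{equation}
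We claim that
\begin{equation}
\|R\|^2\le LD,\qquad L=\min(m,13/\Phi^2).
\label{diagonal}
\end{equation}
The bound $mD$ holds because the diagonal is a fraction $1/m$ of the entries
of $C'_i$. For the other bound, use the bilinear form
$[h,h']=\Av_jh_jh'_j-\Av_jh_j\,\Av_jh'_j$, which satisfies
$|[h,h']|\le\|h\|\|h'\|$. Fix $i,k$, and put $h_j=y_j(k)$ and
$h'_j=g_{kj}h_j$. Then $R_{ik}=[h,h]$. By (\ref{basic}),
$h'_j=\Av_pA_{kp}y_j(p)$ and $\Av_p|A_{kp}|^2=s'_k$. Hence
\[
|[h',h']|=\big|\Av_{p,p'}A_{kp}A_{kp'}C'_i(p,p')\big|\le s'_k\|C'_i\| .
\]
Let $\epsilon_k^2=\Av_j|g_{kj}-\Phi|^2$. If $\epsilon_k\le\Phi$, then
$s'_k\le2\Phi$ and
\[
\big|[h',h']-\Phi^2R_{ik}\big|
=\big|[h'-\Phi h,\,h'+\Phi h]\big|\le3\Phi\epsilon_k .
\]
This gives $|R_{ik}|\le(2\|C'_i\|+3\epsilon_k)/\Phi$. If $\epsilon_k>\Phi$,
the same bound holds because $|R_{ik}|\le1$. Squaring and averaging proves
(\ref{diagonal}).

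Let $\delta=1/200$. The remaining assertions follow from
$D\ge\delta^2\Psi/L$, so suppose that $D<\delta^2\Psi/L$. Then
(\ref{taupsi}) and (\ref{diagonal}) give $\tau\ge(1-\delta)\Psi$. On the
other hand $Q_j=C_j+b_j\otimes b_j$ and $\Av s_j^2\le\Phi^2+v$, so
\[
\sqrt\tau\le\Phi+2\sqrt D\le\Phi+2\delta\sqrt\Psi .
\]
Therefore $\Phi\ge(1-3\delta)\sqrt\Psi$, and
\begin{equation}
\Psi\le1.04\,\Phi^2,\qquad v\le2\delta^2\Phi^2 .
\label{upper}
\end{equation}

Let $r$ be the number of eigenvalues $\sigma_a\ge0.95\Phi$, and let $\pi_0$
be their sum. By (\ref{spectral}) and (\ref{upper}),
$\pi_0\ge1-800\delta^2=0.98$. Clearly $r\le\pi_0/(0.95\Phi)$. Also $r\ge2$,
because $r=1$ would give $\Phi\ge\pi_0^2>2/3$.

We finish with the argument behind the Welch bound \cite{welch}. Let
$e_i\in\mathbb C^n$ be the $i$-th row of $J$, scaled to Euclidean length one.
The nonzero eigenvalues of $\Av_ie_ie_i^\dagger$ are the nonzero $\sigma_a$.
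Let $\Pi$ project on the eigenvectors of the $r$ eigenvalues chosen above.
Let $\Pi_2$ project on the symmetric square of that space, whose dimension is
$r(r+1)/2\le3r^2/4$. The operator
$\Xi=\Av_i(e_i\otimes e_i)(e_i\otimes e_i)^\dagger$ satisfies
\[
\tr\Xi^2=\Psi,\qquad \tr\Pi_2\Xi=\Av_i|\Pi e_i|^4\ge\pi_0^2 .
\]
The Cauchy--Schwarz inequality now gives
\[
\Psi\ge\frac{4\pi_0^4}{3r^2}\ge\frac43(0.95\,\pi_0)^2\Phi^2>1.15\,\Phi^2 ,
\]
which contradicts (\ref{upper}).
\end{proof}

\subsection{Zero Temperature}
\label{ssec:zero}

\begin{proof}[Proof of Theorem \ref{thm:landscape}]
For $d=1$, a critical point with $\Phi<1$ has $\gamma=0$ and $D>0$. By Lemma
\ref{lem:hessian}, $\Phi$ has a positive second derivative in some direction.

For general $d$, regard $J$ as a block matrix. Products, traces $\Tr$ and
norms are averaged over block indices and summed inside the blocks. Put
\[
A=JJ^\dagger,\qquad G=AJ,\qquad \Phi=\|A\|^2,\qquad
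g_{ij}=\tr J_{ij}^\dagger G_{ij}.
\]
Again $E_2$ is a negative multiple of $\Phi$ plus a constant. Define
$\tau,\tau'$ and $D$ as before from the matrix-valued vectors
$x_i(l)=J_{ij}^\dagger J_{il}$ and $y_j(k)=J_{kj}J_{ij}^\dagger$. At a
critical point $\im g_{ij}=0$, as one sees by varying the overall phase of
$J_{ij}$.

If every $J_{ij}^\dagger X_{ij}$ is anti-Hermitian, then along the curve
$J_{ij}\exp(tJ_{ij}^\dagger X_{ij})$ we have at $t=0$
\begin{equation}
\tfrac14\Phi''=\|XJ^\dagger\|^2+\|J^\dagger X\|^2
+\re\Tr(XJ^\dagger XJ^\dagger)
-\re\Av\tr(X_{ij}X_{ij}^\dagger J_{ij}G_{ij}^\dagger).
\label{unitary}
\end{equation}
Let $\Gamma$ be a $d\times d$ matrix of independent standard complex
Gaussians. For any matrix $O$, the mean of $\Gamma O\Gamma^\dagger$ is
$(\tr O)I$ and the mean of $\Gamma O\Gamma$ is zero. Take $X=Y-\tilde Y$ with
\[
Y_{ij}=J_{iq}\Gamma J_{pj},\qquad
\tilde Y_{ij}=J_{ij}Y_{ij}^\dagger J_{ij},
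\]
and average (\ref{unitary}) over $\Gamma,p,q$. Only products of one $\Gamma$
and one $\Gamma^\dagger$ survive. They are as follows.

(a) $\|YJ^\dagger\|^2$ and $\|J^\dagger Y\|^2$ each have mean $d\Phi$. Since
$X_{ij}X_{ij}^\dagger$ has mean $2dI$, they cancel the last term of
(\ref{unitary}).

(b) We have
$(J^\dagger\tilde Y)_{lj}=\Av_i\,x_i(l)^\dagger(\Gamma J_{pj})^\dagger
x_i(q)^\dagger$. So $\|J^\dagger\tilde Y\|^2$ has mean
$\Av\langle x_k,x_i\rangle^2=\tau$. Likewise $\|\tilde YJ^\dagger\|^2$ has
mean $\tau'$.

(c) The third term contributes $-2\re\Tr(YJ^\dagger\tilde YJ^\dagger)$. The
mean of this trace is
\[
\Av\tr(J_{pl}J_{il}^\dagger J_{ij}J_{pj}^\dagger)\,
\tr(J_{kq}J_{iq}^\dagger J_{ij}J_{kj}^\dagger)=\Av\bar g^2 .
\]

Thus $\Phi''/4$ has mean $\tau+\tau'-2\re\Av g^2$. The derivation of
(\ref{squares}) is valid for vectors in any Hilbert space, so this mean is at
least $D$.

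If the Hessian of $E_2$ is nonnegative, it follows that $D=0$. From $C_j=0$
and $g\equiv\Phi$ we get $\tau=\Phi^2$. From $C'_i=0$ we get
$\Av_j\,y_j(k)\otimes y_j(k)=A_{ik}^\dagger\otimes A_{ik}^\dagger$, and hence
\[
\tau=\Av\big(\tr A_{ik}y_j(k)\big)^2=\Av\big(\tr A_{ik}A_{ik}^\dagger\big)^2 .
\]
So $\tr A_{ik}A_{ik}^\dagger$, whose mean is $\Phi$, has variance zero. Its
value at $i=k$ is $d$. Thus $\Phi=d$, every plaquette is the identity, and
$J_{ij}=J_{i1}J_{11}^\dagger J_{1j}$ is a pure gauge.

Every trajectory of a real-analytic gradient flow on a compact manifold
converges to a critical point \cite{loj}. For a diffeomorphism, the points
whose orbits converge to fixed points having an eigenvalue of modulus greater
than one form a null set \cite{lee}. Apply this to the time-one map of the
flow to obtain the last assertion.
\end{proof}

\subsection{Finite Temperatures}

The next lemma turns the averaged negative curvature into a functional
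inequality. Here and in Sect.~\ref{ssec:relax}, $|\cdot|$ and $\nabla$ refer
to the Euclidean metric $\sum_{i,j}d\theta_{ij}^2$. Put
\[
V_2=\tfrac14KM(1-\Phi),\qquad w=15(1+\kappa^2).
\]

\begin{lemma}\label{lem:hardy}
Let $V=V_2+V_1$, where $V_1$ is a smooth function on $U(1)^M$ with
$|\partial V_1/\partial\theta_{ij}|\le\kappa$ and $V_1''(a,a)\le\kappa|a|^2$.
Let $\mu\propto e^{-V}d\theta$. If $K\ge w$, then for all smooth real $f$,
\[
5\int|\nabla f|^2d\mu\ge\int\big(\tfrac12KD-w\big)f^2d\mu .
\]
\end{lemma}

\begin{proof}
For a vector field $Z$ put $h=ZV-\dv Z$. Integration by parts gives
$\int f^2(h^2-Zh)\,d\mu=2\int fh\,Zf\,d\mu$. Hence
\begin{equation}
\int(Zf)^2d\mu\ge\int f^2\big(-Z^2V+Z\dv Z\big)d\mu .
\label{hardy}
\end{equation}

Fix $p,q$ and write $z^{pq}_{ij}=e^{i\psi_{ij}}$. Let $Z$ and $Z'$ be the
fields with components $a_{ij}=\sin\psi_{ij}$ and
$a'_{ij}=\cos\psi_{ij}-1$. These vanish identically on row $p$ and column
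$q$, so $Z\psi_{ij}=-a_{ij}$ and $Z'\psi_{ij}=-a'_{ij}$. It follows that
$Za_{ij}+Z'a'_{ij}=-a_{ij}$. Thus, for any function $U$,
\[
(Z^2+Z'^2)U=U''(a,a)+U''(a',a')-ZU .
\]
With sums over $i\ne p$ and $j\ne q$, we have $\dv Z=-\sum\cos\psi_{ij}$ and
$\dv Z'=\sum\sin\psi_{ij}$. Therefore
\[
Z\dv Z+Z'\dv Z'=\sum(\cos\psi_{ij}-1)\ge-2M .
\]
Since $|a|^2+|a'|^2\le4M$, we also have
\[
(Z^2+Z'^2)V_1\le5\kappa M,\qquad (Zf)^2+(Z'f)^2\le4M|\nabla f|^2 .
\]
By (\ref{derivatives}), $\Av_{p,q}Z\Phi=4\gamma$. Since $H(z-1)=H(z)$, Lemma
\ref{lem:hessian} gives $\Av_{p,q}(Z^2+Z'^2)\Phi\ge2D-12\gamma$. Add
(\ref{hardy}) for $Z$ and $Z'$, average over $p,q$, and divide by $M$:
\begin{equation}
4\int|\nabla f|^2d\mu\ge
\int f^2\big(\tfrac12KD-3K\gamma-2-5\kappa\big)d\mu .
\label{hardy1}
\end{equation}

It remains to bound the term with $\gamma$. Another integration by parts
gives
\begin{align*}
\int f^2(\nabla V_2\cdot\nabla V-\Delta V_2)\,d\mu
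&=2\int f\,\nabla f\cdot\nabla V_2\,d\mu\\
&\le\int\big(\tfrac14f^2|\nabla V_2|^2+4|\nabla f|^2\big)d\mu .
\end{align*}
Here $\nabla V_2\cdot\nabla V\ge\frac34|\nabla V_2|^2-|\nabla V_1|^2$.
Moreover $|\nabla V_2|^2=K^2M\gamma$, $\Delta V_2\le KM$ and
$|\nabla V_1|^2\le\kappa^2M\le KM$. Hence
\[
3K\int\gamma f^2d\mu\le\frac{24}{KM}\int|\nabla f|^2d\mu+12\int f^2d\mu .
\]
Insert this into (\ref{hardy1}), and use $KM\ge24$ and $14+5\kappa\le w$.
\end{proof}

Each synapse occurs in at most $3M$ of the $c_3$ terms of (\ref{energy}), and
each such term contains three synapses. So, at fixed neurons,
\begin{equation}
|E_{\rm n}|\le\kappa TM,\qquad
\Big|\frac{\partial E_{\rm n}}{\partial\theta_{ij}}\Big|\le\kappa T,\qquad
|E_{\rm n}''(a,a)|\le\kappa T|a|^2 .
\label{neuron}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:escape}]
We may assume that $\mathcal R$ is not empty, so that $K\ge w$. By Lemma
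\ref{lem:rigid}, $\frac12KD-w\ge35$ on $\mathcal R$. Apply Lemma
\ref{lem:hardy} with $V_1=E_{\rm n}/T$ for each state of the neurons, and
integrate over the neurons. For $f(\theta,\varphi)$ supported in $\mathcal R$
this gives $T\int|\nabla_\theta f|^2d\mu\ge7T\int f^2d\mu$. The Dirichlet
form of rule (II) is at least the left side. So the semigroup killed on
leaving $\mathcal R$ has norm at most $e^{-7Tt}$ on $L^2(\mu)$. The theorem
follows by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Relaxation Time}
\label{ssec:relax}

We combine Lemma \ref{lem:hardy} with a Poincar\'e inequality near the ground
states. This step follows the scheme of Ref.~\cite{bbcg}; see
Ref.~\cite{le} for its use with unstable saddles.

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Up to a constant, $V$ in (\ref{fast}) is $V_2+V_1$ with
$V_1=-\log\int[dS][dS']e^{-E_{\rm n}/T}$. The gradient of $V_1$ is the
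thermal average of $\nabla E_{\rm n}/T$ over the neurons. Its Hessian is the
average of $E''_{\rm n}/T$ minus the covariance of $\nabla E_{\rm n}/T$. By
(\ref{neuron}), Lemma \ref{lem:hardy} applies, and in addition
\begin{equation}
V_1''(a,a)\ge-(\kappa+\kappa^2M)|a|^2 .
\label{lower}
\end{equation}
Condition (\ref{cond}) reads $K\ge10^7M(1+\kappa^2)$.

Let $\Omega=\{M(1-\Phi)<1/20\}$. Outside $\Omega$, Lemma \ref{lem:rigid} and
$m^2\le M$ give $MD\ge1/40000$, and so $\frac12KD\ge2w$. Lemma
\ref{lem:hardy} then yields
$w\int_{\Omega^c}f^2d\mu\le5\int|\nabla f|^2d\mu+w\int_\Omega f^2d\mu$. Hence
\begin{equation}
\int f^2d\mu\le\frac13\int|\nabla f|^2d\mu+2\int_\Omega f^2d\mu .
\label{reduce}
\end{equation}

{\it The shape of $\Omega$.}
Let $\mathfrak g$ be the space of real arrays of the form $\chi_i-\chi'_j$.
Its image in $U(1)^M$ is the torus $\mathcal G$ of pure gauges. Its
orthogonal complement $\mathfrak h$ consists of the arrays with zero row and
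column sums. On the ball $\mathcal O=\{\psi\in\mathfrak h:|\psi|<1/2\}$ we
have $|\square\psi|<1$. The addition map
$\mathcal G\times\mathcal O\to U(1)^M$ is a local isometry. It is also
injective: two points with the same image have
$\square(\psi-\psi')\in2\pi\mathbb Z$, so $\square(\psi-\psi')=0$ and
$\psi-\psi'\in\mathfrak g\cap\mathfrak h=\{0\}$.

The image contains $\Omega$. Indeed, on $\Omega$,
\[
\Av_{p,q}\sum_{i,j}|z^{pq}_{ij}-1|^2=2M(1-\Phi)<1/10 .
\]
So for some $p,q$ the distance from $J$ to the pure gauge
$J_{iq}\bar J_{pq}J_{pj}$ is less than $\pi/(2\sqrt{10})<1/2$.

On $\mathcal O$ we have $\cos F>1/2$. For $a\in\mathfrak h$ we have
$\Av(\square a)^2=4|a|^2/M$. So (\ref{derivatives}) gives
$V_2''(a,a)\ge K|a|^2/2$ there. Consequently
$\Omega=\mathcal G\times\mathcal O'$ with $\mathcal O'\subset\mathcal O$
convex. By (\ref{lower}), $V''(a,a)\ge|a|^2$ on $\mathcal O'$. Since $V$ is
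gauge invariant, $\mu$ conditioned on $\Omega$ is the product of Haar measure
on $\mathcal G$ and a measure proportional to $e^{-V}d\psi$ on $\mathcal O'$.

{\it Upper bound on $t_{\rm rel}$.}
By the Brascamp--Lieb inequality \cite{bl}, a measure $e^{-V}d\psi$ on a
convex set with $V''\ge1$ has Poincar\'e constant at most one. A nontrivial
character of $\mathcal G$ has the form $e^{i\ell\cdot\theta}$ with
$0\ne\ell\in\mathfrak g$. Adding $2\pi$ to a row or a column of $\theta$
changes nothing, so the row and column sums of $\ell$ are integers. They are
not all zero, and hence $|\ell|^2\ge1/n$. Thus $\mathcal G$ has Poincar\'e
constant at most $n$, and so has the product. Apply (\ref{reduce}) to $f$
minus its mean on $\Omega$:
\[
{\rm Var}_\mu f\le\big(\tfrac13+2n\big)\int|\nabla f|^2d\mu
\le3n\int|\nabla f|^2d\mu .
\]

{\it Lower bound on $t_{\rm rel}$.}
Take the complex test function $A_{12}$. Its mean is zero by gauge
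invariance, and $|\nabla A_{12}|^2=2/n$. On $\Omega$, $|A_{12}|^2$ is an
average of values of $\cos F$, so it exceeds $1/2$. Also $\mu(\Omega)\ge1/2$,
by (\ref{reduce}) with $f=1$. Hence $t_{\rm rel}\ge n/(8T)$.

{\it Total variation.}
We have
\[
e^{-V/2}(\Delta-\nabla V\cdot\nabla)e^{V/2}
=\Delta+\tfrac12\Delta V-\tfrac14|\nabla V|^2 .
\]
The kernel of $e^{\Delta}$ with respect to Haar measure is at most
$(\sum_{s\in\mathbb Z}e^{-s^2})^M\le2^M$. By the Feynman--Kac formula, the
density of $J(1/T)$ with respect to $\mu$ is therefore at most
\[
2^M\exp\big(\sup V-\inf V+\tfrac12\sup\Delta V\big)\le e^{KM}.
\]
Here we used $\sup V-\inf V\le KM/4+2\kappa M$ and $\Delta V\le(K+\kappa)M$.
The $L^2(\mu)$ norm of this density is at most $e^{KM/2}$. For $t\ge1/T$ the
spectral gap then bounds the distance to $\mu$ by
$\exp\big(KM/2-(Tt-1)/(3n)\big)$, which implies the stated bound. For $t<1/T$
the stated bound exceeds one.
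\end{proof}

\subsection{Z(2) Gauge Model}
\label{ssec:z2}

That sign variables on links can jam is known from models of social balance
\cite{akr}. We need more, namely that the Hebb matrix is jammed with a large
margin. Let $f(x)={\rm sgn}\sum_ax_a$ on $\{\pm1\}^P$. Let
$(u*u')(x)=\Av_yu(y)u'(xy)$, where $xy$ is the entrywise product.

\begin{lemma}\label{lem:majority}
$\Av_xf(x)x_1\ge\rho$, and $f(x)\,(f*f*f)(x)\ge\rho^3$ for every $x$.
\end{lemma}

\begin{proof}
Put $\partial u(x')=\frac12\big(u(1,x')-u(-1,x')\big)$. Then
$\partial(u*u')=\partial u*\partial u'$. The function $\chi=\partial f$ is
the indicator of the {\it balanced} $x'$, those with sum zero. Its mean is
\[
\lambda=\Av_xf(x)x_1=2^{1-P}\binom{P-1}{(P-1)/2}\ge\rho .
\]
The function $h=f*f*f$ is odd and depends only on $\sum_ax_a$. It is
nondecreasing, because $\partial h=\chi*\chi*\chi\ge0$. Its value at
$\sum_ax_a=1$ is the common value of $\partial h$ on the balanced points.
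That value is
\[
\lambda^{-1}\Av\chi\,(\chi*\chi*\chi)=\lambda^{-1}\Av(\chi*\chi)^2
\ge\lambda^3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:z2}]
Write $\xi_i,\eta_j\in\{\pm1\}^P$ for the vectors of pattern entries, so that
$J^0_{ij}=f(\xi_i\eta_j)$. Let
\[
\Sigma_{ij}(J)=\frac1{(N-1)^2}\sum_{k\ne i}\sum_{l\ne j}J_{il}J_{kl}J_{kj}.
\]
Given $\xi_i$ and $\eta_j$, the mean of $\Sigma_{ij}(J^0)$ is
$(f*f*f)(\xi_i\eta_j)$. Changing one of the other $2(N-1)$ vectors changes
$\Sigma_{ij}(J^0)$ by at most $2/(N-1)$. The bounded differences inequality
\cite{mcdiarmid} bounds the probability of a one-sided deviation $s$ by
$\exp(-2s^2/\sum\delta_k^2)$, where $\delta_k$ are the maximal changes. With
Lemma \ref{lem:majority}, it shows that each of the inequalities
\begin{equation}
J^0_{ij}\Sigma_{ij}(J^0)\ge\frac{\rho^3}2,\quad
\xi^a_i\sum_jJ^0_{ij}\eta^a_j\ge\frac{\rho N}2,\quad
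\eta^a_j\sum_iJ^0_{ij}\xi^a_i\ge\frac{\rho N}2
\label{good}
\end{equation}
fails with probability at most $e^{-\rho^6(N-1)/16}\le N^{-4}$. There are at
most $3N^2$ of them. Assume from now on that all hold.

In the situation of (i), the wrong synapses and the errors in $S'$ lower the
second expression in (\ref{good}) by at most $\rho N/12+\rho N/4$. It stays
positive. The third is treated in the same way, and (i) follows.

For $J\in\mathcal B$, at most a fraction $3\rho^3/24$ of the terms of
$\Sigma_{ij}$ contain a wrong synapse. Hence
$J^0_{ij}\Sigma_{ij}(J)\ge\rho^3/4$. A flip of one synapse changes
$E_{\rm n}/T$ by at most $2\kappa\le K\rho^3/8$. The hypothesis on $N$ forces
$N>600$. So, whatever the state of the neurons, flipping a wrong synapse
lowers $E$, and flipping a correct one raises $E/T$ by at least $K\rho^3/4$.
Put $\epsilon=e^{-K\rho^3/4}$.

Attach an independent uniform variable in $[0,1]$ to each ring of a clock,
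and accept the flip if this variable is at most $e^{-\Delta E/T}$. Call a
synapse {\it marked} if its clock has rung and the variable of its latest
ring is at most $\epsilon$. Up to and including the exit from $\mathcal B$,
every wrong synapse is marked or was wrong at the start. So at the exit, an
endpoint of the updated synapse has at least
$r=\rho^3(N-1)/48\ge\rho^3N/50$ marked synapses.

Given the ring times, the marks at any one time are independent, and each has
probability at most $\epsilon$. The hypothesis on $K$ gives
$\sqrt\epsilon\le\rho^3/(50e)$. The probability of the above event at a given
ring is therefore at most
\[
2\Big(\frac{eN\epsilon}{r}\Big)^r\le2\epsilon^{r/2}\le2e^{-K\rho^6N/400}.
\]
The expected number of rings before time $t$ is $N^2t$, and
$\rho^6=1/(8P^3)$. This proves (ii).
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have compared the classical and quantum gauged networks on two fully
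connected layers. With signs, the plaquette term repairs the Hebb matrix.
With phases, the same matrix is a critical point of $E_2$, and it is unstable
unless it has rank one. Under (\ref{cond}) and rule (III), the relaxation
time is of the same order as that of free diffusion along the gauge orbit.
Raising $c_2$ further cannot increase it by more than a constant factor.

The contrast persists in the mean-field scaling. For $P=3$ the law of large
numbers gives $\Phi(J^0)\to\Av(f*f)^2=1/4$. So for fixed $\kappa$ and large
fixed $K$, the matrix $J^0$ lies in the region $\mathcal R$, from which the
$U(1)$ network escapes at a rate independent of $N$. The $Z(2)$ network stays
near $J^0$ for a time exponential in $N$.

Theorem \ref{thm:landscape} depends on its hypotheses, as three small
examples show.

(i) On a single cube of the cubic lattice, flux $\pi/3$ out of each face is a
spurious minimum of the plaquette energy.

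(ii) On the complete graph of four neurons with triangular plaquettes, flux
$\pi/2$ out of each face is a critical point with zero Hessian.

(iii) For $m=n=2$, $c_1=c_2$ and $c_3=0$, the full energy is $-c_2$ times the
sum of the cosines of five angles whose sum vanishes modulo $2\pi$. Setting
all five equal to $2\pi/5$ gives a spurious minimum. So the neuron terms
cannot be added freely.

We end with problems that our proofs do not settle.

\noindent
- The relaxation time under rule (II), with neurons of finite speed.

\noindent
- Whether metastable states with small positive $\Phi$, below the region
$\mathcal R$, exist in the mean-field scaling.

\noindent
- The true number of patterns that the $Z(2)$ plaquette term can protect.

\noindent
- Diluted connections, and other gauge groups such as $SU(d)$.

\end{document}
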